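# A NESTED-BALL PROOF OF ROBINSON'S INVERSE-FUNCTION THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of Robinson's inverse-function theorem for $f(x)+K$, where $f$ is a differentiable map between Banach spaces, $K$ is a closed convex cone, $f'$ is continuous at $x_0$, and $x\mapsto f'(x_0)x+K$ is onto. One sequence of nested balls yields both the theorem and the open mapping theorem on which the original proof relies.

**1. Introduction.** Let $f$ be a differentiable map between Banach spaces whose derivative is continuous at $x_0$, and let $K$ be a closed convex cone. Robinson [9, Theorem 1] showed that if $x\mapsto f'(x_0)x+K$ is onto, then $F(x)=f(x)+K$ maps balls about $x_0$ onto sets containing neighborhoods of $F(x_0)$, with explicit radii. We prove this theorem, with his hypotheses and constants, from the mean-value inequality and the nested-ball principle. Baire's theorem is used only in §4, to show that the constants in the statement exist.

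Robinson's proof combines three results: the open mapping theorem for convex processes [8], a Lipschitz estimate for such processes in the Hausdorff distance, and a local fixed-point theorem for multivalued contractions. The shortest alternative known to us keeps the first and replaces the other two by the iteration of Lyusternik [6] and Graves [4]. (See [5, Theorem 1.5] for $K=\{0\}$; the iteration adapts readily to a cone.) The iteration can in turn be replaced by Ekeland's principle; see [3] and [5]. Each of these routes constructs a limit twice: once inside the open mapping theorem, to solve the linearized inclusion exactly, and again to solve the nonlinear one.

Our lemma needs only approximate solutions of the linearized inclusion, so one construction suffices and the open mapping theorem becomes a corollary. That construction is also lighter than Graves's. It has one sequence instead of two, no series to sum, and no need to enlarge the norm of the inverse or the contraction ratio.

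The ingredients are old. The correction step is that of Lyusternik and Graves, and the passage from approximate to exact covering goes back to Banach and Schauder. For general metric forms of these ideas see Pták [7], Dmitruk, Milyutin and Osmolovskii [2], the density theorem in [5, §3.2], and Cibulka's perturbation theory for almost open maps [1]. We do not claim a new principle of this kind. The contribution is an arrangement in which the linear and nonlinear arguments become a single short one.

**2. A lemma on nested balls.** Throughout, $X$ and $Y$ are real Banach spaces with closed unit balls $S_X$ and $S_Y$, and $K\subset Y$ is a nonempty closed convex cone. Thus $0\in K$, $K+K=K$, and $tK=K$ for $t>0$. The map $f$ from an open set $H\subset X$ into $Y$ is Fréchet differentiable, and $F(x):=f(x)+K$.

DEFINITION. *For $E\subset H$ put $F(E):=\bigcup_{x\in E}F(x)$. For a nonempty set $C\subset Y$, let $\operatorname{cl}C$ be its closure and let $d(y,C):=\inf\{\|y-c\| \mid c\in C\}$.*

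LEMMA. *Let $A:X\to Y$ be bounded and linear, and let $B:=x_0+\theta S_X\subset H$. Suppose that $m\ge0$, $0<\beta<1$ and $\theta,\delta>0$ satisfy $m\delta\le(1-\beta)\theta$, and that*

(a) $S_Y\subset\operatorname{cl}[A(mS_X)+K]$,

(b) $m\|f'(x)-A\|\le\beta$ *for all $x\in B$.*

*Then $F(B)$ contains every $y$ with $d(y,F(x_0))<\delta$.*

PROOF. Whenever $t>0$ and $x+mtS_X\subset B$, we have

$$
(1)\qquad F(x)+tS_Y\ \subset\ \operatorname{cl}[f(x)+A(mtS_X)+K]\ \subset\ \operatorname{cl}[F(x+mtS_X)+\beta tS_Y].
$$

For the first inclusion, multiply (a) by $t$ and add $f(x)+K$. The second holds because, for $\|h\|\le mt$, the mean-value inequality and (b) give

$$
(2)\qquad \|f(x+h)-f(x)-Ah\|\le\sup_{0\le s\le1}\|(f'(x+sh)-A)h\|\le\beta t.
$$

Starting from $B_0=B$, we choose nested balls $B_n=x_n+\beta^n\theta S_X$ with $d(y,F(x_n))<\beta^n\delta$. Given $B_n$, take $t$ with $d(y,F(x_n))<t<\beta^n\delta$. Then $mt\le(1-\beta)\beta^n\theta$, so (1) applies at $x_n$ and gives

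$$
d(y,F(x_n+mtS_X))\le\beta t<\beta^{n+1}\delta.
$$

Hence some $x_{n+1}\in x_n+mtS_X$ has $d(y,F(x_{n+1}))<\beta^{n+1}\delta$, and the bound on $mt$ gives $B_{n+1}\subset B_n$.

As $X$ is complete, the balls shrink to a point $x_\infty\in B$, the limit of their centers. Since $d(y-f(x_n),K)\to0$, $f$ is continuous and $K$ is closed, we have $y\in F(x_\infty)$. ∎

**3. The inverse-function theorem.** A *convex process* is a multivalued map whose graph is a convex cone containing the origin. If $A:X\to Y$ is bounded and linear, then $x\mapsto Ax+K$ is such a map. When it is onto, the norm of its inverse is, by definition,

$$
(3)\qquad M:=\sup_{v\in S_Y}\ \inf\{\|h\| \mid v\in Ah+K\}.
$$

For $A=f'(x_0)$ this is the number written $\|F'(x_0)^{-1}\|$ in [9].

THEOREM 1 (Robinson). *Assume that $f'$ is continuous at $x_0\in H$ and that $A:=f'(x_0)$ satisfies $A(X)+K=Y$. Define $M$ by (3), and fix $0<\beta<1$. Let $\theta,\delta>0$ be such that $x_0+\theta S_X\subset H$,*

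$$
M\|f'(x)-A\|\le\beta\quad\text{for } x\in x_0+\theta S_X,\qquad\text{and}\qquad M\delta\le(1-\beta)\theta.
$$

*Then, for $0\le\alpha<1$,*

$$
F(x_0)+\alpha\delta S_Y\ \subset\ F\bigl(x_0+\alpha(2-\alpha)\theta S_X\bigr).
$$

The condition on $\delta$ forces $M$ to be finite. We show in §4, from the lemma, that $M$ is always finite under the first two assumptions, so that suitable $\theta$ and $\delta$ exist.

PROOF. Let $v\in S_Y$ and $\varepsilon>0$. By (3), $v\in(M+\varepsilon)Au+K$ for some $u\in S_X$, so $v$ is within $\varepsilon\|A\|$ of $A(MS_X)+K$. Thus (a) holds with $m=M$.

The case $\alpha=0$ is trivial. Otherwise $\lambda:=\alpha(2-\alpha)$ satisfies $\alpha<\lambda<1$, so every $y\in F(x_0)+\alpha\delta S_Y$ has $d(y,F(x_0))<\lambda\delta$. Apply the lemma with $\lambda\theta$ and $\lambda\delta$ in place of $\theta$ and $\delta$. ∎

Although it is not needed for Theorem 1, a little more care in the first step removes the factor $2-\alpha$. Under the same hypotheses,

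$$
(4)\qquad F(x_0)+\alpha\delta S_Y\subset F(x_0+\alpha\theta S_X)\qquad(0\le\alpha\le1).
$$

To see this, let $\alpha>0$, $t=\alpha\delta$ and $y\in F(x_0)+tS_Y$. By the continuity of $f'$ at $x_0$, there is $\tau\in(0,1)$ with $M\|f'-A\|\le\beta/2$ on $x_0+\tau MtS_X$. Splitting the segment at $x_0+\tau h$ improves the bound in (2), at $x=x_0$, to $(1-\tau/2)\beta t<\beta t$, and the same improvement holds in (1). Hence there is $x_1$ with

$$
\|x_1-x_0\|\le Mt\le(1-\beta)\alpha\theta,\qquad d(y,F(x_1))<\beta\alpha\delta.
$$

Now apply the lemma, with the same $A$ and with $\beta\alpha\delta$ in place of $\delta$, to the ball $x_1+\beta\alpha\theta S_X\subset x_0+\alpha\theta S_X$.

No smaller radius works in (4) for all $f$. Take $X=Y=\mathbf R$, $K=\{0\}$, $x_0=0$ and $f(x)=(1-\beta)x+\beta\varepsilon\arctan(x/\varepsilon)$ with $\varepsilon>0$. The hypotheses hold with $M=\theta=1$ and $\delta=1-\beta$, and the unique solution of $f(x)=\alpha\delta$ tends to $\alpha$ as $\varepsilon\to0$.

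**4. An application to convex processes.** It remains to show that $M$ is finite. This is a case of Robinson's open mapping theorem [8]; see also Zowe and Kurcyusz [10]. The usual category argument gives exactly hypothesis (a), and the lemma does the rest.

THEOREM 2. *If $A:X\to Y$ is bounded and linear and $A(X)+K=Y$, then the number $M$ in (3) is finite.*

PROOF. The set $C:=\operatorname{cl}[A(S_X)+K]$ is closed and convex, and its multiples $nC=\operatorname{cl}[A(nS_X)+K]$, $n=1,2,\dots$, cover $Y$. By Baire's theorem one of them has interior points, so $C$ contains a ball $z+\eta S_Y$ with $\eta>0$. Choose $n$ with $-z\in nC$. By convexity,

$$
\eta S_Y\subset C+nC=(n+1)C,
$$

which is (a) with $m=(n+1)/\eta$. The lemma, applied with $f=A$, $x_0=0$, $\beta=\tfrac12$, $\delta=2$ and $\theta=4m$, gives $S_Y\subset A(4mS_X)+K$. Thus $M\le4m$. ∎

In the setting of Theorem 1, the continuity of $f'$ at $x_0$ now provides an admissible $\theta$, and every sufficiently small $\delta>0$ is then admissible.

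REFERENCES

1. R. Cibulka, *On almost regular mappings*, arXiv:2307.07274 (2023).
2. A. V. Dmitruk, A. A. Milyutin and N. P. Osmolovskii, *Lyusternik's theorem and the theory of extrema*, Russian Math. Surveys **35** (1980), no. 6, 11–51.
3. A. L. Dontchev and R. T. Rockafellar, *Implicit functions and solution mappings*, 2nd ed., Springer, New York, 2014.
4. L. M. Graves, *Some mapping theorems*, Duke Math. J. **17** (1950), 111–114.
5. A. D. Ioffe, *Metric regularity – a survey*, arXiv:1505.07920 (2015).
6. L. A. Lyusternik, *On conditional extrema of functionals*, Mat. Sb. **41** (1934), 390–401. (Russian)
7. V. Pták, *A quantitative refinement of the closed graph theorem*, Czechoslovak Math. J. **24** (1974), 503–506.
8. S. M. Robinson, *Normed convex processes*, Trans. Amer. Math. Soc. **174** (1972), 127–140.
9. ———, *An inverse-function theorem for a class of multivalued functions*, Proc. Amer. Math. Soc. **41** (1973), 211–218.
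10. J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. **5** (1979), 49–62.
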